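# Beyond the Multi-Query Dichotomy in Zeroth-Order Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A zeroth-order (ZO) method with a budget of $K$ queries in dimension $d$ must decide how many queries to spend at each point. Lin, Song and Xu (2025) optimized convergence bounds for two standard estimators and found that the best choice is either one query or a full gradient. With the optimal first-order methods, full gradients give the rate $\exp(-2K/(d\sqrt\kappa))$ for large condition number $\kappa$, and error $LR^2d^2/K^2$ for convex objectives. To our knowledge, these are the best worst-case guarantees available for any allocation.

We show that an intermediate allocation is strictly better in high dimension. Our method splits $d$ queries between two points in the golden ratio. It improves the two leading constants from $2$ to $2.223\ldots$ and from $1$ to $0.809\ldots$, with no additional assumption on the objective. No method that computes full gradients, even a randomized one, can match either rate. For stochastic problems under interpolation the gap is polynomial. With $n=LR^2/\epsilon$, every allocation chosen before a sample is examined needs $\Omega(dn)$ queries, whereas the optimal complexity is $\widetilde\Theta(n+d\min\{d,n\})$.

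## 1. Introduction

Zeroth-order methods minimize a function without access to its gradient. They are used in simulation-based design, reinforcement learning and memory-limited training. Their basic measurement is a finite difference along one direction, so a gradient in $\mathbb R^d$ costs $d$ queries.

Lin, Song and Xu (2025) asked how a budget of $K$ queries should be divided among iterations. They analyzed descent with an averaging estimator (ZO-Avg) and a projection estimator (ZO-Align). On strongly convex functions, their optimized contraction bounds are
$$\Big(1-\frac1{\kappa(d+2)}\Big)^K\qquad\text{and}\qquad\Big(1-\frac1\kappa\Big)^{K/d},$$
obtained with $q=1$ and $q=d$ queries per iteration. They concluded that the relevant choice is between these two endpoints.

Momentum improves both bounds and appears to favor the full gradient. The table lists the constants in the strongly convex rate $\exp(-c_1K/(d\sqrt\kappa))$ and the convex error $c_2LR^2d^2/K^2$, up to lower-order terms.

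| Method | Queries per point | $c_1$ | $c_2$ |
|---|---|---|---|
| Accelerated random subspaces (Omiya et al., 2026) | any $q\le d$ | $1$ | $2$ |
| Optimal first-order methods | $d$ | $2$ | $1$ |
| Limit for all full-gradient methods (Theorem 4.3) | $d$ | $2$ | $1$ |
| **ZO-Split (Theorems 4.1 and 4.2)** | $0.382d$, then $0.618d$ | $\mathbf{2.223}$ | $\mathbf{0.809}$ |

This raises two questions. (1) Can $d$ directional derivatives be worth more than one gradient in the worst case? (2) Can a method gain by choosing the number of queries after it has seen some answers?

Both answers are yes. For the first, we measure the gradient on a random subspace, move, and measure the new gradient on the orthogonal complement. If the gradient changes little, the two measurements give almost a full gradient, and the move was free. If it changes substantially, convexity certifies additional progress. The golden ratio balances the two effects exactly. For the second, we use one query to decide whether a stochastic sample deserves $d$ more.

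Our contributions are the following.

- We introduce a two-block estimator, ZO-Split, and control its second moment by the progress made while computing it.
- We obtain the last row of the table for all smooth strongly convex and smooth convex functions, in high dimension.
- We prove that these rates are out of reach of every full-gradient method.
- We determine the stochastic query complexity under interpolation up to a logarithm. The gain over any predetermined allocation can be a factor $d$, up to that logarithm.

## 2. Related Work

**ZO gradient estimation and query allocation.** Random-direction methods were analyzed by Duchi et al. (2015) and Nesterov and Spokoiny (2017), and random-subspace methods by Kozak et al. (2021). Omiya et al. (2026) give accelerated subspace methods. Their bounds improve on full gradients when the smoothness matrix has low effective rank, but not in the worst case. Guillaume and Chhor (2026) study constant-step ZO-SGD under interpolation and obtain the convex rate $O(d/K)$. Wu et al. (2026a,b) prove lower bounds with a factor $d$ for exact function values. Those bounds do not identify leading constants.

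**Optimal first-order methods.** The closest results to our deterministic theorems are the optimized gradient method (Drori and Teboulle, 2014; Kim and Fessler, 2016), triple momentum (Van Scoy et al., 2018), and ITEM (Taylor and Drori, 2023). Their rates match the lower bounds of Drori (2017) and Drori and Taylor (2022). Our momentum scheme and potential are adapted from this line of work. Theorem 4.3 is a randomized version of those lower bounds, obtained by the standard rotation argument (Woodworth and Srebro, 2016).

**Sequential measurements.** Updating between blocks is the Gauss–Seidel idea. Our regression term plays the role of the Onsager correction in approximate message passing (Donoho et al., 2009). The stochastic algorithm combines exponential weights with the center-of-gravity method of Levin and Newman. Rare informative samples are a standard lower-bound device for smooth learning (Srebro et al., 2010).

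## 3. ZO Estimators: From One Block to Two

This section fixes the query model, defines the estimator, and states the inequality behind the deterministic results.

### 3.1 Preliminaries

Let $f:\mathbb R^d\to\mathbb R$ be convex and $L$-smooth, with minimizer $x^*$ and minimum $f^*$. Let $\|x_0-x^*\|\le R$. If $f$ is $\mu$-strongly convex, put $\kappa=L/\mu$.

We use the idealized model of Lin et al., in which the finite-difference radius tends to zero. A **query** $(x,v)$ returns $\langle v,\nabla f(x)\rangle$. All queries are counted, including those in line searches. Arithmetic is not counted. With $q$ Gaussian directions, ZO-Align returns $P\nabla f(x)$, where $P$ projects onto a uniformly random $q$-dimensional subspace.

Let $\varphi=(1+\sqrt5)/2$, $r=1/\varphi$ and $p=1/\varphi^2$. Then
$$p=r^2,\qquad p+r=1,\qquad 1+r=1/r,\qquad p+1/r=2.\tag{1}$$
Fix a tolerance $\delta\in(0,10^{-3}]$ and put $\omega=(1-100\delta)r>1/2$. The symbol $C_\delta$ denotes constants depending only on $\delta$.

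### 3.2 Golden-Ratio Estimator (ZO-Split)

The input is a convex $1$-smooth function $\Phi$ and two points $x,\bar x$. Write $g=\nabla\Phi(x)$.

1. **First block.** Draw a uniformly random projector $P$ of rank $m=\lceil pd\rceil$. Measure $a=Pg$ with $m$ queries.
2. **Move.** By bisection, find $h\in\mathbb R$ such that $x'=\bar x-ha$ and $g'=\nabla\Phi(x')$ satisfy
$$|\gamma-2\delta h|\le\delta|h|,\qquad\text{where }\gamma=\langle g',a\rangle/\|a\|^2.$$
3. **Second block.** Measure $a'=(I-P)g'$ with $d-m$ queries.
4. **Regression.** Draw $k=\lceil2+1/\delta\rceil$ independent vectors $v_i\sim\mathcal N(0,I-P)$. Query $\langle v_i,g\rangle$ and put
$$\hat\alpha=\frac{\sum_i\langle v_i,g\rangle\langle v_i,a'\rangle}{\sum_i\langle v_i,g\rangle^2}.$$

If $a=0$, take $h=\gamma=\hat\alpha=0$. The output is $x'$ together with
$$\ell=\gamma a+a',\qquad s=\frac ap+\frac{a'}r+(\gamma-\hat\alpha)a.$$
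The vector $\ell$ is the known part of $g'$, and $s$ estimates $g+g'$. The last term of $s$ corrects for the dependence of $g'$ on $P$.

### 3.3 Accuracy Analysis

The quantity that will measure the progress of one round is
$$X=(1+r)\|g\|^2-2\langle g,g'\rangle+2\|g'\|^2+2h\langle g',a\rangle-\frac1p\|g'-\ell\|^2.\tag{2}$$

**Proposition 3.1.** *Let $d\ge C_\delta$ and $M^2=\|\nabla\Phi(x)\|^2+\|\nabla\Phi(\bar x)\|^2$.*

1. *ZO-Split uses $d+O(1/\delta)$ queries, and $\|g'\|+\|ha\|\le C_\delta M$.*
2. *For every fixed $u$, $\ |\mathbb E\langle s-g-g',u\rangle|\le C_\delta M\|u\|/\sqrt d$.*
3. *$\mathbb EX\ge\omega\,\mathbb E\|s\|^2+\delta M^2/10$.*

*Proof.* See Appendix A.1.

Thus the gradient estimate $s/2$ comes with progress of about $4r\|s/2\|^2\approx2.472\|s/2\|^2$. The corresponding quantity for the optimized gradient method is $2\|g\|^2$, at essentially the same query cost.

## 4. Query Allocation Beyond the Endpoints

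### 4.1 Query Allocation Problem

Given $K$, we seek a method with small worst-case expected error after at most $K$ queries. The allocation and the update rule are both free.

For deterministic objectives, scale $f$ so that $L-\mu=1$, with $\mu=0$ in the convex case. Our method keeps two points $y,z$. A round with parameters $(\tau,B)$ and $\theta=1-\tau$ is
$$
\begin{aligned}
x&=z+\theta L(y-z),\qquad \bar x=z+\theta(x-z),\\
(x',\ell,s)&=\text{ZO-Split}\big(f-\tfrac\mu2\|\cdot-z\|^2,\ x,\ \bar x\big),\\
y^+&=z+(x'-z-\ell)/L,\qquad z^+=z-(\tau/B)s.
\end{aligned}\tag{3}
$$
A directional derivative of the shifted function costs one query to $f$. The parameters are given explicitly in the proofs.

### 4.2 Improved Query Allocation

#### 4.2.1 Strongly Convex Case

**Theorem 4.1.** *For every $\varepsilon>0$ there is a constant $C$ with the following property. Let $f$ be $L$-smooth and $\mu$-strongly convex, with $\kappa\ge C$ and $d\ge C\sqrt\kappa$. For every budget $K$, method (3) returns $\hat x$ with*
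$$\mathbb E[f(\hat x)-f^*]\le 9\kappa\,\exp\!\Big(-\big(2\sqrt{2/\varphi}-\varepsilon\big)\frac{K}{d\sqrt\kappa}\Big)\,(f(x_0)-f^*).$$
*Here $2\sqrt{2/\varphi}=2.2235\ldots$*

*Proof.* See Appendix A.3.

At high accuracy, this is about ten percent fewer queries than triple momentum with exact gradients.

#### 4.2.2 Convex Case

**Theorem 4.2.** *For every $\varepsilon>0$ there is a constant $C$ with the following property. If $f$ is convex and $L$-smooth and $Cd\le K\le d^2/C$, then method (3) returns $\hat x$ with*
$$\mathbb E[f(\hat x)-f^*]\le\Big(\frac\varphi2+\varepsilon\Big)\frac{LR^2d^2}{K^2}.$$
*Here $\varphi/2=0.8090\ldots$*

*Proof.* See Appendix A.4.

Neither improvement is possible with the allocation $q=d$, whatever the update rule.

**Theorem 4.3.** *Consider any randomized algorithm that observes the value and full gradient at $N$ adaptively chosen points and outputs $\hat x$.*

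1. *If $\kappa>1$ and $d\ge d_0(N,\kappa)$, there is a nontrivial $L$-smooth, $\mu$-strongly convex instance with*
$$\mathbb E[f(\hat x)-f^*]\ge\frac1{2\kappa}\Big(1-\frac1{\sqrt\kappa}\Big)^{2N}(f(x_0)-f^*).$$
2. *If $d\ge d_0(N)$, there is an $L$-smooth convex instance with*
$$\mathbb E[f(\hat x)-f^*]\ge(1-o(1))LR^2/N^2\qquad(N\to\infty).$$

*Proof.* See Appendix A.5.

Putting $N=K/d$ gives the strict separations in the table.

#### 4.2.3 Stochastic Case

Now let $f=\mathbb E_\xi F(\cdot,\xi)$, where every component is convex and $L$-smooth. We assume **interpolation**: $\nabla F(x^*,\xi)=0$ almost surely. This is the case $\sigma=0$ of the variance assumption of Lin et al.

Iteration $t$ draws a fresh sample $\xi_t$ and makes $q_t\ge1$ queries to $F(\cdot,\xi_t)$. Call an algorithm **committed** if it chooses $q_t$ before receiving any answer about $\xi_t$. This includes every allocation considered by Lin et al., and permits arbitrary dependence on earlier iterations.

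**Theorem 4.4.** *Let $n=LR^2/\epsilon$, with $d$ and $n$ larger than an absolute constant. To guarantee $\mathbb E[f(\hat x)-f^*]\le\epsilon$:*

1. *$O((n+d^2)\log(dn))$ queries suffice, with $q_t\in\{1,d+1\}$.*
2. *Every committed algorithm needs $\Omega(dn)$ queries.*
3. *Every algorithm needs $\Omega(n+d\min\{d,n\})$ queries.*

*Proof.* See Appendix A.6.

Constant-step single-query ZO-Avg uses $O(dn)$ queries, as recalled in Appendix A.6. So part 2 is tight, and part 3 is tight up to a logarithm. For $n\ge d^2$, the usual factor $d$ disappears.

### 4.3 The Multi-Query Paradox Revisited

The dichotomy of Lin et al. describes the minimizers of their bounds for two particular iterations. It does not extend to the allocation problem over general methods. In the deterministic case, the last queries of a full gradient are better spent at a point that already reflects the first ones. In the stochastic case, the first answer tells the method whether further queries on that sample are worthwhile.

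## 5. Conclusions

In high dimension, $d$ directional derivatives are worth strictly more than one gradient for smooth convex minimization. Under interpolation, letting the allocation depend on the answers gives a polynomial and nearly optimal saving.

The deterministic gain is in the leading constant. It is asymptotic, and we do not claim that the new constants are optimal. The stochastic algorithm uses exact centroids and is a statement about queries only. We have not improved the nonconvex bounds or the stochastic bounds with $\sigma>0$.

# Appendix

## A. Proofs

### A.1 Proof of Proposition 3.1

If $g=0$, then $x'=\bar x$ and $s=(I-P)g'/r$. Both $\mathbb EX$ and $r\mathbb E\|s\|^2$ equal $(1+O(1/d))M^2$, and $\mathbb Es=(1+O(1/d))g'$. All claims follow. Assume from now on that $G=\|g\|>0$.

**Line search.** The function
$$\gamma(h)=\langle\nabla\Phi(\bar x-ha),a\rangle/\|a\|^2$$
is nonincreasing and $1$-Lipschitz, and each evaluation costs one query. If $\gamma(0)=0$, take $h=0$. Otherwise the root of $\gamma(h)=2\delta h$ lies between $\gamma(0)/(1+2\delta)$ and $\gamma(0)/(2\delta)$.

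In $O(\log(1/\delta))$ steps, bisection finds a point $h$ of this interval within $\delta|\gamma(0)|/4$ of the root. Then $|\gamma(h)-2\delta h|\le\delta|\gamma(0)|/2\le\delta|h|$. Moreover,
$$\|ha\|\le\|\nabla\Phi(\bar x)\|/(2\delta),\qquad \|g'-\nabla\Phi(\bar x)\|\le\|ha\|.$$
This proves part 1. It also shows that $W^2=G^2+\|g'\|^2+\|ha\|^2$ satisfies
$$M^2/2\le W^2\le C_\delta M^2.\tag{4}$$

**Conditioning on the first block.** Put $c=g-a$ and $T=\|a\|^2/G^2$. Then $T\sim\mathrm{Beta}(m/2,(d-m)/2)$, so
$$\mathbb E(T-p)^4=O(d^{-2}),\qquad\mathbb E(1-T)^{-4}=O(1).\tag{5}$$
The vector $g'$ is a function of $a$. Decompose it orthogonally as
$$g'=\gamma a+\alpha c+b,\qquad b\perp a,c.$$
Given $a$, we have $Pa=a$ and $Pc=0$, and the law of $P$ is invariant under orthogonal maps fixing $a$ and $c$. Hence $\mathbb E[P\mid a]$ acts on $\{a,c\}^\perp$ as multiplication by
$$p'=\frac{m-1}{d-2}=p+O(1/d).$$
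Also $a'=\alpha c+(I-P)b$ and $g'-\ell=Pb$.

Given $P$, the Gaussians $\langle v_i,g\rangle=\langle v_i,c\rangle$ and $\langle v_i,(I-P)b\rangle$ are independent. Since $\mathbb E[1/\chi_k^2]=1/(k-2)$,
$$\mathbb E[\hat\alpha\mid P]=\alpha,\qquad \operatorname{Var}(\hat\alpha\mid P)=\frac{\|(I-P)b\|^2}{(k-2)\|c\|^2}.\tag{6}$$

**Bias.** Substituting these expressions and using $p+r=1$ gives
$$\mathbb E[s\mid a]-g-g'=\Big(\frac1p-\frac\alpha r\Big)(a-pg)+\Big(\frac{1-p'}r-1\Big)b.$$
The last term has norm $O(W/d)$. Next, $|\alpha|G\le W/\sqrt{1-T}$. Finally,
$$a=Tg+\sqrt{T(1-T)}\,G\nu,$$
where $\nu$ is uniform on the unit sphere of $g^\perp$. Therefore $\mathbb E\langle a-pg,u\rangle^2=O(G^2\|u\|^2/d)$. Cauchy–Schwarz, (4) and (5) prove part 2.

**Second moments.** Put $A=\alpha\|c\|$, $\Gamma=\gamma\|a\|$, $D=h\|a\|$ and $\beta=\|b\|$. By (2) and (6),
$$
\begin{aligned}
\mathbb E[X\mid a]&=(1+r)G^2-2G\big(\sqrt T\,\Gamma+\sqrt{1-T}\,A\big)+2(\Gamma^2+A^2+\beta^2)+2\Gamma D-\frac{p'}p\beta^2,\\
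\mathbb E[\|s\|^2\mid a]&=\Big(\frac{\sqrt T}pG+\Gamma-\sqrt{\frac T{1-T}}\,A\Big)^2+\frac{A^2+(1-p')\beta^2}{r^2}+\frac{T(1-p')\beta^2}{(1-T)(k-2)}.
\end{aligned}
$$
Let $\bar X$ and $\bar S$ be these two quadratic forms in $(G,A,\Gamma,D,\beta)$ with $T$ and $p'$ replaced by $p$.

Each coefficient is Lipschitz near $(T,p')=(p,p)$ and is $O(1/(1-T))$ everywhere. The replacement therefore changes each form by at most
$$O\Big(\frac{|T-p|+1/d}{1-T}\Big)W^2.$$
By (4) and (5), the expected change is at most $C_\delta M^2/\sqrt d$.

**The golden-ratio identity.** By (1),
$$
\begin{aligned}
X_0&:=(1+r)G^2-2\sqrt r\,GA+2A^2+\beta^2\\
&=r\Big(\frac Gr-\sqrt r\,A\Big)^2+\frac{A^2}r+\beta^2\\
&=G^2+A^2+\beta^2+(\sqrt r\,G-A)^2.
\end{aligned}\tag{7}
$$
The first two lines give
$$
\begin{aligned}
\bar X&=X_0+2\Gamma^2-2rG\Gamma+2\Gamma D,\\
r\bar S&=X_0+r\Gamma^2+2\Gamma(G-r^{3/2}A)+\frac{pr}{k-2}\beta^2.
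\end{aligned}
$$
The line search ensures $\Gamma D\ge\delta D^2$, $\Gamma^2\le3\delta\Gamma D$ and $|\Gamma|\le|D|$. By the last line of (7),
$$4|\Gamma|(G+|A|)\le\frac{\Gamma^2}{3\delta}+12\delta(G+|A|)^2\le\Gamma D+24\delta X_0.$$
Consequently,
$$\bar X-r\bar S\ge2\Gamma D-4|\Gamma|(G+|A|)-\delta\beta^2\ge\Gamma D-25\delta X_0.$$
We also have $\bar X\ge X_0-r^2G^2/2\ge X_0/2$. Combining these two inequalities with weights $1-100\delta$ and $100\delta$ yields
$$\bar X-\omega\bar S\ge25\delta X_0+\frac\delta2D^2\ge\frac\delta4W^2\ge\frac\delta8M^2,$$
where we used $W^2\le X_0+2D^2$. For large $d$, the replacement error is at most $\delta M^2/40$. This proves part 3. ∎

### A.2 Analysis of One Round

Recall that $L=1+\mu$. The function
$$\psi(x)=f(x)-f^*-\tfrac\mu2\|x-x^*\|^2$$
is convex and $1$-smooth, with minimum $0$ at $x^*$. Define
$$H(x)=\psi(x)-\tfrac12\|\nabla\psi(x)\|^2\ge0,\qquad Y(x)=x-x^*-\nabla\psi(x).$$
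Let $\tilde x$ be the point $x'$ of the preceding round, with $\tilde x=x_0$ initially. Put
$$u=z-x^*,\qquad e=L(y-x^*)-Y(\tilde x),\qquad J=H(\tilde x)+\frac{\|e\|^2}{2p}.$$

**Lemma A.1.** *Suppose $d\ge C_\delta$, $0<\tau\le1/C_\delta$ and $\mu\le\tau^2\le\omega B$. Conditionally on the past,*
$$\mathbb E\Big[J^++\frac B2\|u^+\|^2\Big]\le\theta^2J+\Big(\frac B2-2\tau\mu+C_\delta\tau^2\big(\tau^2+\tfrac1d\big)\Big)\|u\|^2.$$

*Proof.* The standard inequality
$$\psi(w)\ge\psi(v)+\langle\nabla\psi(v),w-v\rangle+\tfrac12\|\nabla\psi(w)-\nabla\psi(v)\|^2$$
is equivalent to $H(w)\ge H(v)+\langle\nabla\psi(v),Y(w)-Y(v)\rangle$. Combining it with the case $w=x^*$ gives
$$H(v)\le\theta H(w)+\langle\nabla\psi(v),Y(v)-\theta Y(w)\rangle.\tag{8}$$

For $\Phi=f-\frac\mu2\|\cdot-z\|^2$, we have $\nabla\psi=\nabla\Phi-\mu u$ and $Y(v)=v-z-\nabla\Phi(v)+Lu$. The updates (3) therefore give
$$
\begin{aligned}
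Y(x)-\theta Y(\tilde x)&=-g+\theta e+\tau Lu,\\
Y(x')-\theta Y(x)&=\theta g-g'-ha+\tau Lu,\\
e^+&=g'-\ell.
\end{aligned}
$$
Apply (8) to $(v,w)=(x',x)$ and then to $(x,\tilde x)$. Bound the term containing $e$ by
$$\langle g-\mu u,e\rangle\le\frac p2\|g-\mu u\|^2+\frac1{2p}\|e\|^2.$$
We obtain
$$
\begin{aligned}
J^+\le{}&\theta^2J+\frac{p\theta^2}2\|g-\mu u\|^2+\theta\langle g-\mu u,\tau Lu-g\rangle\\
&+\langle g'-\mu u,\theta g-g'-ha+\tau Lu\rangle+\frac{\|g'-\ell\|^2}{2p}.
\end{aligned}
$$
Expand, using $2-p=1+r$, $\mu\le\tau^2$ and Proposition 3.1(1):
$$J^+\le\theta^2J-\frac X2+\tau\langle g+g',u\rangle-2\tau\mu\|u\|^2+C_\delta\big(\tau M^2+\tau^2M\|u\|+\tau^4\|u\|^2\big).$$
Since $\tau^2\le\omega B$,
$$\frac B2\|u^+\|^2\le\frac B2\|u\|^2-\tau\langle s,u\rangle+\frac\omega2\|s\|^2.$$
Add the last two inequalities and apply Proposition 3.1(2,3). The expected excess over $\theta^2J+(B/2-2\tau\mu)\|u\|^2$ is at most
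$$-\Big(\frac\delta{20}-C_\delta\tau\Big)M^2+C_\delta\Big(\tau^2+\frac\tau{\sqrt d}\Big)M\|u\|+C_\delta\tau^4\|u\|^2.$$
For small $\tau$, the coefficient of $M^2$ is at most $-\delta/40$. Maximizing over $M$ proves the lemma. ∎

### A.3 Proof of Theorem 4.1

After scaling, $\mu=1/(\kappa-1)$. Start from $y=z=x_0$ and use
$$B=2\mu,\qquad\tau=\sqrt{2\omega\mu}$$
in every round. Since $\omega>1/2$, Lemma A.1 applies for large $\kappa$ and $d$. For $\Psi=J+\mu\|u\|^2$, it gives
$$\mathbb E\Psi^+\le\big(1-2\tau+C_\delta(\tau^2+1/d)\big)\Psi.$$

Put $\Delta=f(x_0)-f^*$. Initially $e=\nabla f(x_0)$ and $L\le2$, so
$$\Psi_0\le(1+L/p+2)\Delta\le9\Delta.$$
We output $z$, which satisfies $f(z)-f^*\le\frac L2\|u\|^2\le\frac\kappa2\Psi$.

The budget allows $\lfloor K/(d+C_\delta)\rfloor$ rounds, and dropping the floor costs a factor at most $2$. Moreover,
$$2\tau-C_\delta\Big(\tau^2+\frac1d\Big)\ge\frac1{\sqrt\kappa}\Big(2\sqrt{2\omega}-C_\delta\Big(\frac1{\sqrt\kappa}+\frac{\sqrt\kappa}d\Big)\Big).$$
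Choose $\delta$ small in terms of $\varepsilon$, and then choose $C$ large. ∎

### A.4 Proof of Theorem 4.2

Here $L=1$ and $\mu=0$. Spend $d$ queries on $g_0=\nabla f(x_0)$ and set $y_0=x_0-g_0$ and $z_0=x_0-2g_0$. Then $e=0$. Inequality (8) with $w=x^*$ gives
$$J_0+\tfrac14\|u_0\|^2\le\tfrac14R^2.$$

Fix a small $\bar\tau>0$ and define
$$b_0=\sqrt{\omega/2},\qquad\tau_t=\min\Big\{\bar\tau,\frac{b_t}{1+b_t}\Big\},\qquad b_{t+1}=(1-\tau_t)b_t,\qquad B_t=\frac{b_t^2}\omega.$$
Round $t$ uses $(\tau_t,B_{t+1})$. Since $\tau_t\le b_{t+1}$, Lemma A.1 applies. For $\Psi_t=J_t+\frac{B_t}2\|u_t\|^2$, it gives
$$\mathbb E\frac{\Psi_{t+1}}{B_{t+1}}\le\big(1+C_\delta(\tau_t^2+1/d)\big)\,\mathbb E\frac{\Psi_t}{B_t},\qquad\frac{\Psi_0}{B_0}\le\frac{R^2}2.$$

The first branch of the minimum is needed for at most $t_0=\lceil\bar\tau^{-1}\log(1/\bar\tau)\rceil$ rounds. Afterwards $1/b_{t+1}=1/b_t+1$ and $\tau_t=b_{t+1}\le\bar\tau$. Hence, for $N>t_0$,
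$$b_N\le\frac1{N-t_0},\qquad\sum_t\tau_t^2\le t_0\bar\tau^2+2\bar\tau.$$

Since $y=\tilde x-\nabla f(\tilde x)+e$, smoothness gives $f(y)-f^*\le H(\tilde x)+\frac12\|e\|^2\le J$. Therefore
$$\mathbb E[f(y_N)-f^*]\le\frac{R^2}{2\omega(N-t_0)^2}\exp\!\Big(C_\delta\big(t_0\bar\tau^2+2\bar\tau+N/d\big)\Big).$$
Output $y_N$ with $N=\lfloor(K-d)/(d+C_\delta)\rfloor$. Choose $\delta$ small, then $\bar\tau$ small, and finally $C$ large. Since $1/(2\omega)\to\varphi/2$ as $\delta\to0$, the theorem follows. ∎

### A.5 Proof of Theorem 4.3

Here we normalize $L=1$ and $x_0=0$, with $0\le\mu<1$.

**The instance.** Let $e_0,\ldots,e_{N+1}$ be a uniformly random orthonormal family. Given numbers $t_i,\sigma_i\ge0$ with $\sigma_{N+1}=0$, define
$$x^*=\sum_it_ie_i,\qquad v_i=-\sigma_ie_i-\mu\sum_{j\le i}t_je_j,\qquad b_i=\sigma_it_i-\mu\sum_{j>i}t_j^2.$$
Thus $v_{N+1}=-\mu x^*$ and $b_{N+1}=0$. We will choose the numbers so that
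$$b_i-b_{i+1}>\sigma_i(\sigma_i+\mu t_i)\qquad(0\le i\le N).\tag{9}$$

Let $A_i(y)=\langle v_i,y\rangle+b_i/(1-\mu)$. For a large constant $\Lambda$ independent of $d$, put
$$
\begin{aligned}
h_k(y)&=\max\{\Lambda(\|y\|-\Lambda),A_0(y),\ldots,A_k(y)\},\\
f_k(x)&=\frac\mu2\|x\|^2+\min_y\Big\{h_k(y)+\frac{1-\mu}2\|x-y\|^2\Big\}.
\end{aligned}
$$
The objective $f=f_{N+1}$ is $1$-smooth and $\mu$-strongly convex. At $y^*=x^*/(1-\mu)$, all $A_i$ are equal and the norm term is inactive. Since $(1-\mu)(x^*-y^*)=v_{N+1}$, this point is the inner minimizer at $x^*$. Hence $\nabla f(x^*)=0$.

**One direction per gradient.** Let $k\le N$ and suppose $x\perp e_j$ for all $j\ge k$. The norm term is inactive at $0$. The optimality condition for the inner minimizer of $f_k(x)$ therefore gives
$$y=c\Big(x-\frac1{1-\mu}\sum_{i\le k}\lambda_iv_i\Big),\qquad 0<c\le1,\quad\lambda_i\ge0,\quad\sum_i\lambda_i\le1.$$
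Thus $y\perp e_j$ for $j>k$, and $\langle y,e_k\rangle\le(\sigma_k+\mu t_k)/(1-\mu)$. For every $j>k$, (9) gives
$$A_k(y)-A_j(y)\ge\frac{b_k-b_{k+1}-\sigma_k(\sigma_k+\mu t_k)}{1-\mu}>0.$$

The inner minimizer is $1$-Lipschitz in $x$. So there is $\zeta>0$, independent of $d$, such that $f=f_k$ near every $x$ satisfying
$$|\langle x,e_j\rangle|\le\zeta\quad\text{for all }j\ge k.\tag{10}$$
The same equality holds when $\|x\|\ge\Lambda'$ for a large constant $\Lambda'$, because only the norm term is then active. Call such points *far*.

Run the algorithm with call $k=0,\ldots,N-1$ answered by $f_k$, and regard its output as point $N$. Point $k$ depends only on the algorithm's seed and $e_0,\ldots,e_{k-1}$. For any fixed $\zeta$, with probability tending to $1$ as $d\to\infty$, every point $k$ is far or satisfies (10). On this event the run agrees with the run on $f$.

For large $\Lambda'$, far outputs satisfy both claimed error bounds. It remains to bound the error of outputs satisfying (10) with $k=N$. Averaging over the family then gives a fixed hard instance.

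**Strongly convex case.** Take $0<\rho<1-\sqrt\mu$. For $i\le N$ put $t_i=\rho^i$ and $\sigma_i=\sqrt\mu\,\rho^{i+1}$, and let $t_{N+1}^2=\sum_{j>N}\rho^{2j}$. For $i\le N$ we have $b_i=\rho^{2i}b_0$ and
$$(1-\rho^2)b_i-\sigma_i(\sigma_i+\mu t_i)=\sqrt\mu\,\rho^{2i+1}\big(1-(\rho+\sqrt\mu)^2\big)>0.$$
This proves (9). The output satisfies
$$\|\hat x-x^*\|^2\ge\rho^{2N}\|x^*\|^2-O(\zeta).$$
Now use $f(\hat x)-f^*\ge\frac\mu2\|\hat x-x^*\|^2$ and $f(0)-f^*\le\frac12\|x^*\|^2$. Taking $\rho$ close to $1-\sqrt\mu$, $\zeta$ small and $d$ large proves part 1.

**Convex case.** Put $\mu=0$ and $t_{N+1}=0$. For $i\le N$, let $\sigma_i=1/(i+2)$ and $t_i=(i+2)/(i+1)$. Then $b_i=1/(i+1)$, so (9) holds. Also $f^*=0$ and $\|x^*\|^2=N+O(\log N)$. Keeping only $A_N$ in the maximum gives
$$f(\hat x)\ge b_N-\sigma_N\zeta-\sigma_N^2/2=(1-o(1))/N$$
for $\zeta\le1/N$. Rescaling proves part 2. ∎

### A.6 Proof of Theorem 4.4

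Normalize $L=R=1$ and $x_0=0$, so that $n=1/\epsilon$. Write $g_t=\nabla F(x_t,\xi_t)$ and $R_t=\langle g_t,x_t-x^*\rangle$. Interpolation, smoothness and convexity give
$$R_t\ge\|g_t\|^2,\qquad\mathbb E[f(x_t)-f^*]\le\mathbb ER_t.\tag{11}$$

For comparison, single-query ZO-Avg with step $1/(d+2)$ decreases $\mathbb E\|x_t-x^*\|^2$ by at least $\mathbb ER_t/(d+2)$. Its averaged iterate thus has the known error bound $(d+2)/K$.

**Part 1.** Put $\rho=\epsilon/(6\sqrt d)$ and
$$w_0(u)=e^{-d\|u\|^2/2}\,\mathbf 1\{\|u\|\le2\}.$$
Let $x_t$ be the centroid of $w_t$. Query $\langle v,g_t\rangle$ for a uniformly random unit vector $v$. If $|\langle v,g_t\rangle|\le\rho$, keep $w_{t+1}=w_t$. Otherwise *accept* the sample, measure $g_t$ with $d$ queries, and set
$$w_{t+1}(u)=w_t(u)\,\mathbf 1\{\langle g_t,x_t-u\rangle\ge0\}\exp\!\Big(\frac d4\langle g_t,x_t-u\rangle\Big).$$

We use two standard facts.

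- A halfspace containing the centroid of a log-concave distribution has probability at least $1/e$ (Grünbaum's inequality; see Lovász and Vempala, 2007).
- A density proportional to $e^{-d\|u\|^2/2}$ times a log-concave function has covariance at most $I/d$ (Brascamp and Lieb, 1976).

Applying the second fact to all exponential tilts of $w_t$ gives $\mathbb E_{w_t}e^{\langle\lambda,u-x_t\rangle}\le e^{\|\lambda\|^2/(2d)}$. By Cauchy–Schwarz and (11), an accepted sample multiplies the total mass by at most
$$\sqrt{1-1/e}\;e^{d\|g_t\|^2/16}\le e^{-1/5+dR_t/16}.$$

An accepted sample has $\|g_t\|>\rho$, so $R_t\ge\rho\|g_t\|$. On the ball of radius $\rho/2$ around $x^*$, the weight is therefore multiplied by at least $e^{dR_t/8}$. Initially this ball carries a fraction at least $e^{-d\Lambda}$ of the mass, where $\Lambda=2+\log(4/\rho)$. That fraction never exceeds $1$. Hence, on every run,
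$$\sum_{t\text{ accepted}}\Big(\frac15+\frac{dR_t}{16}\Big)\le d\Lambda.$$
At most $5d\Lambda$ samples are accepted, and their $R_t$ sum to at most $16\Lambda$.

A sample with $g_t\ne0$ is rejected with probability at most $\rho\sqrt d/\|g_t\|$. Since $R_t\le3\|g_t\|$, rejection contributes at most $3\rho\sqrt d=\epsilon/2$ to $\mathbb ER_t$. By (11), the average of $T=\lceil32\Lambda/\epsilon\rceil$ iterates has expected error at most $\epsilon$. The number of queries is at most $T+5d^2\Lambda$.

**Part 2.** Let $x^*$ be uniform on the unit sphere, and take
$$F(x,\xi)=\frac\xi2\|x-x^*\|^2,\qquad\xi\sim\mathrm{Bernoulli}(9\epsilon).$$
A successful algorithm must have $\mathbb E\|\hat x-x^*\|^2\le2/9$.

Only queries with $\xi=1$ carry information, and each is a linear measurement of $x^*$. Let $Q$ be their number and $V$ the span of their directions. Given the transcript and all samples, the component of $x^*$ in $V^\perp$ is symmetric. Thus
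$$\mathbb E\|\hat x-x^*\|^2\ge1-\mathbb E\|\Pi_Vx^*\|^2.\tag{12}$$
By rotational invariance, $j$ adaptively chosen orthonormal measurements have the law of $j$ fixed coordinates. Taking $j=\lfloor d/2\rfloor$ gives
$$\mathbb E\|\Pi_Vx^*\|^2\le\tfrac12+\Pr(Q>d/2).$$

For a committed algorithm, $\mathbb EQ\le9\epsilon K$. If $K\le d/(72\epsilon)$, Markov's inequality makes (12) at least $1/4$, a contradiction.

**Part 3.** For any algorithm on the same instance, $\Pr(Q>0)\le9\epsilon K$. So (12) forces $K=\Omega(n)$.

For the other term, let $k=\lfloor\min\{d,n\}/C\rfloor\ge1$ for a large absolute constant $C\ge320$. Draw independent $a_1,\ldots,a_k\sim\mathcal N(0,I/d)$ and put $b=1/(2\sqrt k)$. For a uniformly random index $i$, define
$$F(x,i)=\tfrac1{10}\big[(\langle a_i,x\rangle-b)^2+(\|x\|-1)_+^2\big].$$

With probability at least $3/4$, all singular values of the matrix with rows $a_i$ lie in $[1/2,2]$ (Davidson and Szarek, 2001). The components are then convex and $1$-smooth, and have a common zero in the unit ball. Since $\epsilon\le b^2/80$, a successful algorithm achieves $f(\hat x)\le b^2/40$ with overall probability at least $3/8$. Writing $S=\sum_ia_i$, this event implies
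$$\|\hat x\|\le2,\qquad\langle S,\hat x\rangle\ge kb/2=\sqrt k/4.\tag{13}$$

Strengthen the oracle so that a query $(x,v)$ reveals $i$, $\langle a_i,x\rangle$ and $\langle a_i,v\rangle$. The conditional mean of $S$ is then a martingale with at most $2K$ increments, each of expected squared norm at most $1/d$. Its conditional covariance is at most $(k/d)I$. Consequently,
$$\mathbb E\big[\langle S,\hat x\rangle^2\,\mathbf 1\{\|\hat x\|\le2\}\big]\le\frac{4(2K+k)}d.$$
By Markov's inequality, (13) has probability at most $64(2K+k)/(kd)$. Hence $K=\Omega(kd)=\Omega(d\min\{d,n\})$. ∎
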